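# Necessary and Sufficient Conditions for the Static Reduction of Stochastic Dynamic Teams with Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic team can be made static by the change of variables of Ho and Chu or by the change of measure of Witsenhausen, each under its own sufficient condition. We determine when any static reduction exists, for finite sequential teams whose measurements are linear in the earlier actions and in a noise vector with a positive continuous density. This class contains all finite-horizon linear Gaussian information structures, including those with singular noise.

The answer is a rank condition: no action may be detectable from the pooled measurements of its author and of the decision makers who cannot compute it. If the condition holds, one explicit combination of the two classical reductions works for every cost. If it fails, there is a bounded continuous cost for which no static team with the same action spaces reproduces the optimal costs under all finite action constraints. There is then also a bounded continuous cost with no optimal policy on a product of closed balls. We also characterize the teams that admit policy-independent reductions and those that admit cost-preserving ones.

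Finally, optimal policies exist for all nonnegative continuous costs and compact action sets if and only if the rank condition holds and the open-loop static team has this property. The second requirement is automatic for linear Gaussian systems with two controllers having perfect recall, or with nonsingular independent sensor noise.

## 1. Introduction

In a stochastic team, several decision makers (DMs) minimize one expected cost, each using its own measurements. The team is *static* if no measurement depends on an action, and *dynamic* otherwise. Much of the theory of dynamic teams rests on turning them into static ones, and there are two known ways to do so.

Ho and Chu [9, 10] treat *partially nested* teams, in which a DM knows the information of every DM whose action affects it. Such a DM can compute those actions and subtract their effect. Together with Radner's theorem [13], this gives the optimality of linear policies in partially nested linear quadratic Gaussian (LQG) teams. Witsenhausen [21] assumes instead that the measurement laws are absolutely continuous with respect to fixed measures, and moves the densities into the cost. His reduction underlies existence theorems [7, 22] and finite approximations [15] for nonclassical teams.

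Sanjari, Başar and Yüksel [17] compared the two reductions, which they call *policy-dependent* and *policy-independent*. They showed that both preserve global optimality, while only the second always preserves person-by-person (pbp) optimality. The hypotheses in all of this work guarantee that one particular construction succeeds. When they fail, some other construction might still succeed. The underlying question is therefore:

*Which dynamic teams are equivalent to static teams?*

We answer it for teams with linear measurements $y=H\xi+Du$, where the noise $\xi$ has a positive continuous density. The matrices are arbitrary apart from causality, and the reduction is required to exist for every cost.

**Contributions.** For this class of teams we prove the following.

(i) Static reductions exist if and only if a rank condition, Condition (R), holds (Theorem 3.1). For necessity, the static team may have any probability space, measurements and measurable cost. It need only keep the action spaces and have the right optimal cost under each finite action constraint. For sufficiency, we combine the two classical reductions. Thus no further mechanism can enlarge the class of reducible linear teams.

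(ii) Condition (R) is also equivalent to continuity of the optimal cost in compact action constraints, for all bounded continuous costs (Theorem 3.1).

(iii) Policy-independent reductions exist if and only if $\operatorname{ran}D\subseteq\operatorname{ran}H$. Cost-preserving reductions exist if and only if the team is partially nested (Theorem 4.1).

(iv) Condition (R) is necessary for optimal policies to exist for all continuous costs and compact action sets. Under (R), the existence problem is equivalent to the one for the static team with $D=0$ (Theorem 5.1). For two standard classes of multi-stage systems, (R) alone is necessary and sufficient (Corollary 6.1).

That a noiselessly observed action can carry information in its low-order digits goes back to Bismut [2] and to Sandell and Athans [16]. The same effect destroys equilibria in signaling games [12]. We show that a version of it occurs whenever (R) fails, even if no single DM can detect any action, and that it obstructs every static reduction.

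Hogeboom-Burr and Yüksel [8] showed, under regularity assumptions, that the optimal cost of a fixed team can be approximated by that of a reducible team. Theorem 3.1 shows that without (R), such an approximation cannot in general be uniform in the action constraints.

Section 2 sets up the model and the rank condition. Section 3 contains the main theorem, and Section 4 treats the two classical types of reduction. Sections 5 and 6 concern existence and multi-stage systems, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Linear Information Structures and Static Reductions

### 2.1. Dynamic teams with linear measurements

Let $\mathcal N=\{1,\dots,N\}$. DM$^i$ acts once and chooses $u^i\in\mathbb U^i=\mathbb R^{n_i}$, where $n_i\ge1$. Put $\mathbb U=\prod_i\mathbb U^i$.

**Problem ($\mathcal P$).** The primitive random vector $\xi\in\mathbb R^n$ has a continuous, strictly positive density $\rho$. DM$^i$ observes
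$$y^i=H_i\xi+\sum_{j<i}D_{ij}u^j \tag{2.1}$$
and uses a Borel policy $u^i=\gamma^i(y^i)$. A *cost* is a Borel function $c:\mathbb R^n\times\mathbb U\to[0,\infty)$. The team minimizes $J_c(\gamma)=E[c(\xi,u^\gamma(\xi))]$, where $u^\gamma(\xi)$ is the action vector produced by $\gamma$. □

We set $D_{ij}=0$ for $j\ge i$, and write $y^i=H_i\xi+D_iu$ and $y=H\xi+Du$. No rank assumption is made, so measurements may be shared or noiseless and may contain earlier actions. The row space of $H_i$ is denoted by $\mathcal H_i$.

A *constraint* is a product $A=\prod_iA_i$ of nonempty Borel sets $A_i\subseteq\mathbb U^i$. Let $\Gamma(A)=\prod_i\Gamma^i(A_i)$ be the set of policies with values in $A$, and put
$$J_c^*(A)=\inf_{\gamma\in\Gamma(A)}J_c(\gamma).$$

### 2.2. Static reductions

A *static team* consists of a probability space $(\Omega,\mathcal F,Q)$, random elements $z^1,\dots,z^N$ on it, and a jointly measurable cost $\tilde c:\Omega\times\mathbb U\to[0,\infty)$. Its policies are measurable maps $u^i=\beta^i(z^i)$. We write $\tilde J$, $\tilde\Gamma(A)$ and $\tilde J^*(A)$ for the corresponding objects.

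**Definition 2.1 (Static reductions).** Fix a cost $c$. A static team is

(i) a *static reduction* of ($\mathcal P$) if, for every constraint $A$, each policy in $\Gamma(A)$ has a counterpart in $\tilde\Gamma(A)$ with the same expected cost, and conversely;

(ii) a *policy-independent reduction* if there are maps $\Phi_i$, each sending $\Gamma^i(A_i)$ onto $\tilde\Gamma^i(A_i)$ for every $A_i$, such that $\tilde J(\Phi_1\gamma^1,\dots,\Phi_N\gamma^N)=J_c(\gamma)$ for all $\gamma$;

(iii) a *weak reduction* if $\tilde J^*(A)=J_c^*(A)$ for every finite constraint $A$. □

Clearly (ii) implies (i), and (i) implies (iii). The Ho–Chu reduction satisfies (i), and Witsenhausen's satisfies (ii).

Respecting constraints is part of the usual notion of equivalence; see [17, Section 2.1] and [22, Section 2.2]. Some such requirement is needed, since a single optimal value can always be matched by a constant cost.

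### 2.3. The rank condition

Regard the $y^j$ as linear functions of the free variables $(\xi,u)$. Construct a set $K_i$ as follows. Start from $K=\emptyset$, and add $j$ to $K$ whenever there are matrices $L$ and $C_k$ such that
$$y^j=Ly^i+\sum_{k\in K}C_ku^k\quad\text{identically in }(\xi,u). \tag{2.2}$$
Let $K_i$ be the final set. It contains $i$. Putting $u=0$ in (2.2) gives
$$K_i\subseteq K_i^\circ:=\{j:\mathcal H_j\subseteq\mathcal H_i\}.$$

**Lemma 2.2.** *We have $j\in K_i$ if and only if, under every policy, $y^j$ is almost surely a Borel function of $y^i$.*

*Proof.* See Appendix A.1. □

So $K_i$ lists the actions that DM$^i$ can compute. The team is *partially nested* exactly when $D_{ij}\ne0$ implies $j\in K_i$. Define
$$S_j=\{j\}\cup\{i:j\notin K_i\}.$$

**Condition (R).** *For every $j\in\mathcal N$ there is a matrix $B_j$ such that $H_iB_j=D_{ij}$ for all $i\in S_j$.*

In words, the DMs in $S_j$ cannot tell a change of $u^j$ from a change of the noise, even if they pool their measurements. Stacking the rows indexed by $S_j$, the condition reads
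$$\operatorname{rank}[H_{S_j}\ \ D_{S_j,j}]=\operatorname{rank}H_{S_j}.$$
It can be checked with polynomially many rank computations.

**Example 1.** Let $y^1=\xi_1$ and $y^2=\xi_2+u^1$, as in Witsenhausen's counterexample [20], and add a third DM with $y^3=(\xi_1,\xi_2)$. The team is not partially nested, and different constant values of $u^1$ give mutually singular laws of $y$. Neither classical reduction applies directly.

Here $S_1=\{1,2\}$, and (R) holds with $B_1=(0,1)'$. In the reduction below, DM$^3$ adds $u^1$ to its second coordinate. This is the passage between noise feedback and output feedback familiar from Gaussian channels [5].

**Example 2.** Replace $y^3$ by $\xi_2$. Each DM's measurement now has a positive density under every policy. However, $S_1=\{1,2,3\}$ and $y^2-y^3=u^1$, so (R) fails.

To see the consequence, let DM$^1$ encode a bit as $u^1\in\{0,\frac1{2m}\}$, and let the other two DMs report the parities of $\lfloor2my^2\rfloor$ and $\lfloor2my^3\rfloor$. The reports add up to that bit modulo 2, however large $m$ is.

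**Example 3.** Let $y^1=\xi$ and $y^2=\xi+u^1$. Under constant policies the two DMs have the same information. Nevertheless $1\notin K_2$, and (R) fails.

## 3. Static Reducibility of Dynamic Teams with Linear Measurements

**Theorem 3.1.** *For Problem ($\mathcal P$), the following are equivalent.*

*(i) Condition (R) holds.*

*(ii) There is a matrix $B$ such that, for every cost $c$, the static team*
$$x\sim\rho,\qquad z^i=H_ix,\qquad \tilde c(x,u)=c(x-Bu,u)\,\frac{\rho(x-Bu)}{\rho(x)} \tag{3.1}$$
*is a static reduction, with a correspondence of policies that does not depend on $c$.*

*(iii) Every bounded continuous cost admits a weak reduction.*

*(iv) For every bounded continuous cost $c$, the map $A\mapsto J_c^*(A)$ is continuous on compact constraints in the Hausdorff metric.*

*If (R) fails, there are a bounded continuous cost $c$ and $\varepsilon>0$ such that every static team satisfies $|\tilde J^*(A)-J_c^*(A)|>\varepsilon$ for some finite constraint $A$.*

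The proof uses two propositions and a lemma. For a policy $\beta$ of (3.1), put
$$u_\beta(x)=(\beta^i(H_ix))_{i\in\mathcal N},\qquad \Theta_\beta(x)=x-Bu_\beta(x).$$

**Proposition 3.2.** *Let (R) hold, and let $B=[B_1\ \cdots\ B_N]$.*

*(a) For every constraint $A$ and every $\gamma\in\Gamma(A)$, there is $\beta\in\tilde\Gamma(A)$ with*
$$u^\gamma\circ\Theta_\beta=u_\beta. \tag{3.2}$$
*Conversely, every $\beta\in\tilde\Gamma(A)$ satisfies (3.2) for some $\gamma\in\Gamma(A)$. If $D=HB$, one may take $\beta=\gamma$.*

*(b) Every $\Theta_\beta$ is a bijection of $\mathbb R^n$ that preserves Lebesgue measure.*

*(c) $K_i=K_i^\circ$ for all $i$.*

*Proof.* See Appendix A.2. □

The second proposition says that whenever (R) fails, arbitrarily small variations of the actions yield a fixed gain.

**Proposition 3.3.** *If (R) fails, there are finite constraints $F$ and $W$, a bounded continuous cost $c$, an open ball $O\subset\mathbb U$ centered at $0$, and numbers $\delta>0$ and $m_0$ such that*
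$$J_c^*(a+F+W/m)\le J_c^*(a+F)-\delta \tag{3.3}$$
*for all $a\in O$ and all integers $m\ge m_0$.*

*Proof.* See Appendix A.3. □

No static team behaves in this way, even if its cost is merely measurable.

**Lemma 3.4.** *Consider a static team with $\sup_uE_Q[\tilde c(\omega,u)]<\infty$. For finite constraints $F$ and $W$, put*
$$\Delta_m(a)=\sum_{f\in F}\sum_{w\in W}E_Q\big|\tilde c(\omega,a+f+w/m)-\tilde c(\omega,a+f)\big|.$$
*Then $\int_O\Delta_m(a)\,da\to0$ for every ball $O$. If each DM rounds its action $a^i+f^i+w^i/m$ to $a^i+f^i$, the expected cost of a policy in $\tilde\Gamma(a+F+W/m)$ changes by at most $\Delta_m(a)$.*

*Proof.* By Tonelli's theorem, $\int_{O'}\tilde c(\omega,u)\,du$ is $Q$-integrable for every ball $O'$. Hence $\tilde c(\omega,\cdot)$ is locally integrable for almost every $\omega$. Continuity of translation in $L^1_{\rm loc}$ and dominated convergence in $\omega$ give the first claim.

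For the second, rounding changes no measurement. At each $\omega$, the change in cost is therefore bounded by one of the terms under the expectations. □

*Proof of Theorem 3.1.* (i)⇒(ii). If $\gamma$ and $\beta$ satisfy (3.2), Proposition 3.2(b) gives
$$\tilde J(\beta)=\int c\big(\Theta_\beta x,u^\gamma(\Theta_\beta x)\big)\rho(\Theta_\beta x)\,dx=J_c(\gamma).$$
Now apply Proposition 3.2(a). The implication (ii)⇒(iii) is immediate.

(i)⇒(iv). Let $A$ and $A'$ be compact constraints inside a fixed ball, on which $|Bu|\le C$. For any static policy with values in this ball, the region $|x|>R$ contributes at most $\|c\|_\infty P(|\xi|>R-C)$ to $\tilde J$, by Proposition 3.2(b). For $|x|\le R$ and $u$ in the ball, the function $c(x-Bu,u)\rho(x-Bu)$ is uniformly continuous.

Compose each $\beta^i$ with a Borel nearest-point map from $A_i$ to $A_i'$. The resulting change in $\tilde J$ tends to zero with the Hausdorff distance, uniformly in $\beta$. Exchanging $A$ and $A'$ proves (iv).

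Now suppose that (R) fails, and apply Proposition 3.3. Since $F+W/m\to F$, (iv) fails. Suppose that some static team satisfies $|\tilde J^*(A)-J_c^*(A)|\le\delta/3$ for all finite $A$. Singleton constraints show that Lemma 3.4 applies. For $a\in O$ and $m\ge m_0$ we get
$$\Delta_m(a)\ \ge\ \tilde J^*(a+F)-\tilde J^*(a+F+W/m)\ \ge\ \delta/3,$$
which contradicts that lemma. This proves the last assertion with $\varepsilon=\delta/3$, so (iii) fails too. □

**Remark 1.** In the variable $x=\xi+Bu$, the measurements are
$$y=Hx+(D-HB)u.$$
The reduction (3.1) removes the part $HBu$ of the effect of the actions by a change of measure. It removes the remainder by a change of variables that each DM can carry out alone.

## 4. Policy-Independent and Cost-Preserving Reductions

A policy-independent reduction maps unilateral deviations onto unilateral deviations, so it preserves pbp optimality. The Ho–Chu reduction need not do so [17], but it leaves the cost unchanged and hence preserves its convexity. We now determine when each advantage is available.

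We say that ($\mathcal P$) has a *cost-preserving reduction* if there are random elements $z^1,\dots,z^N$, jointly distributed with $\xi$, with the following property: for every bounded continuous $c$, the static team with these measurements and with cost $c(\xi,u)$ is a weak reduction.

**Theorem 4.1.** *For Problem ($\mathcal P$):*

*(i) every bounded continuous cost admits a policy-independent reduction if and only if $\operatorname{ran}D\subseteq\operatorname{ran}H$;*

*(ii) a cost-preserving reduction exists if and only if the team is partially nested.*

*Proof.* See Appendix A.4. □

In Example 1, therefore, static reductions exist for all costs, but they cannot all be chosen policy-independent, and none is cost-preserving. Likewise, for a partially nested team with $\operatorname{ran}D\not\subseteq\operatorname{ran}H$, the policy dependence studied in [17] cannot be avoided for all costs by a different construction.

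## 5. Existence of Optimal Policies

We say that $(H,D)$ has the *existence property* if an optimal policy exists for every continuous cost and every compact constraint. The density $\rho$ is fixed throughout. We call $H$ *distributive* if there is one basis of the row vectors of length $n$ such that every $\mathcal H_i$ is spanned by a subset of it.

**Theorem 5.1.** *For Problem ($\mathcal P$):*

*(i) If (R) fails, there are a bounded continuous cost and a product $A$ of closed balls such that no policy is optimal in $\Gamma(A)$.*

*(ii) $(H,D)$ has the existence property if and only if (R) holds and the static structure $(H,0)$ has the existence property.*

*(iii) If $H$ is distributive, then $(H,D)$ has the existence property if and only if (R) holds. For distributive $H$ under (R), an unconstrained optimal policy also exists for every continuous cost that tends to infinity as $|u|\to\infty$, locally uniformly in $\xi$.*

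We use the following inequality of Simons [18], stated for infima. Let $(J_l)_{l\ge1}$ be uniformly bounded real functions on a set $X$. Suppose that $\sum_l\lambda_lJ_l$ attains its infimum whenever $\lambda_l\ge0$ and $\sum_l\lambda_l=1$. Then
$$\inf_X\ \liminf_{l}J_l\ \le\ \sup\Big\{\inf_Xg:\ g\text{ a finite convex combination of the }J_l\Big\}. \tag{5.1}$$

*Proof of Theorem 5.1.* (i) Take $F,W,c,\delta$ from Proposition 3.3. Let $A$ be a product of closed balls containing $F$ and all the sets $F+W/m$. On $X=\Gamma(A)$, let $J_l$ be the expected cost for
$$c_l(\xi,u)=c(\xi,u)+\|c\|_\infty\min\{1,\,l\operatorname{dist}(u,F)\}.$$
For each fixed $l$, the penalty tends to zero uniformly on $F+W/m$ as $m\to\infty$. By (3.3), the right side of (5.1) is at most $J_c^*(F)-\delta$.

Given $\gamma\in X$, replace every value of $\gamma^i$ outside $F_i$ by a fixed element of $F_i$. The new policy lies in $\Gamma(F)$ and produces the same actions on the event $\{u^\gamma\in F\}$. Hence
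$$\lim_lJ_l(\gamma)=J_c(\gamma)+\|c\|_\infty P(u^\gamma\notin F)\ge J_c^*(F).$$
Thus (5.1) is violated, and some bounded continuous cost $\sum_l\lambda_lc_l$ has no optimal policy.

(ii) Condition (R) is necessary by (i). Under (R), the map $c\mapsto\tilde c$ in (3.1) is a bijection of the set of continuous costs. The static team (3.1) has structure $(H,0)$ and density $\rho$, so Theorem 3.1(ii) gives the claim.

(iii) See Appendix A.5. □

**Remark 2.** The existence theorems in [7, 22] use static reduction as a sufficient hypothesis; see also [14] for static teams with common information. Part (i) shows that, for linear measurements, reducibility is necessary for any existence theorem that covers all continuous costs. We do not decide whether $(H,0)$ has the existence property for every $H$.

## 6. Multi-Stage Team Problems

Consider a finite-horizon system with controllers indexed by $k$:
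$$x_{t+1}=F_tx_t+\sum_kG_t^ku_t^k+w_t,\qquad s_t^k=C_t^kx_t+v_t^k .$$
The variables $x_0,w,v$ are centered and jointly Gaussian, possibly with singular covariance. At time $t$, each controller has an arbitrary prescribed subset of the sensor readings up to time $t$ and of the controls applied before $t$.

Treat each pair $(k,t)$ as a DM, and write the primitive variables as linear functions of a standard normal vector $\xi$. This gives an instance of ($\mathcal P$).

**Corollary 6.1.** *Assume one of the following:*

*(a) there are two controllers, and each remembers every reading it has received;*

*(b) the vector $v$ of all sensor noises has nonsingular covariance and is independent of $(x_0,w)$.*

*Then Condition (R), static reducibility for all costs, and the existence property are equivalent. When they hold, every LQG problem with positive semidefinite state weights and positive definite control weights has an optimal policy.*

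*In case (b), they hold if and only if each DM that receives a control also has all the readings available to the DM that applied it.*

*Proof.* In case (a), the spaces $\mathcal H_i$ form two chains, and any two chains of subspaces of a finite-dimensional space have a common adapted basis. In case (b), the scalar readings at $u=0$ are linearly independent functionals of $\xi$ and extend to a basis. So $H$ is distributive in both cases, and Theorems 3.1 and 5.1(iii) apply.

For the last assertion, let $M_i$ be the set of readings of DM$^i$. In case (b), $\mathcal H_j\subseteq\mathcal H_i$ if and only if $M_j\subseteq M_i$. Suppose that DM$^i$ receives $u^j$ and $M_j\not\subseteq M_i$. Then $i\in S_j$, and the rows of $y^i$ equal to $u^j$ make $H_iB_j=D_{ij}$ impossible.

Conversely, suppose that the stated condition holds. Induction on $j$ in (2.2) shows that $M_j\subseteq M_i$ implies $j\in K_i$. Hence no member of $S_j$ receives $u^j$. By linear independence, some $B_j$ reproduces the effect of $u^j$ on all readings, so (R) holds. □

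## 7. Conclusion

For teams with linear measurements and a positive continuous noise density, one rank condition decides whether static reductions exist for all costs. The two classical reductions, used together, cover every case in which it holds. In every other case, arbitrarily small variations of the actions convey information, and for suitable costs this rules out both static reduction and the existence of optimal policies.

The costs constructed for the negative results are not quadratic, so a particular LQG problem may behave well although (R) fails. We have not treated nonlinear measurements, nor the static existence problem for non-distributive $H$.

## Appendix

### A.1. Proof of Lemma 2.2

Take the elements $j$ of $K_i$ in their order of entry. By (2.2) and induction, $y^j$ and $u^j=\gamma^j(y^j)$ are Borel functions of $y^i$.

For the converse, let $Z_i$ be the subspace of pairs $(\xi,u)$ on which $y^i=0$ and $u^k=0$ for all $k\in K_i$. If $j\notin K_i$, then $y^j$ does not vanish identically on $Z_i$, since otherwise (2.2) would hold with $K=K_i$. A real vector space is not a finite union of proper subspaces. Hence there is a pair
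$$(\eta,v)\in Z_i\quad\text{with}\quad d_j:=H_j\eta+D_jv\ne0\ \text{ for all }j\notin K_i. \tag{A.1}$$

Let $\gamma^j(y)=v^j1\{|y|>|d_j|/2\}$ for $j\notin K_i$, and let $\gamma^j=0$ for $j\in K_i$. For all $\xi$ in a small ball around $0$, induction on the index gives $u^\gamma(\xi)=0$ and $u^\gamma(\xi+\eta)=v$. The points $\xi$ and $\xi+\eta$ then give the same $y^i$ but different $y^j$ for each $j\notin K_i$. Since $\rho>0$, such a $y^j$ is not almost surely a function of $y^i$. □

### A.2. Proof of Proposition 3.2

*Step 1: a second ordering of the DMs.* Let $E=D-HB$ and use the variables $(x,u)$, where $x=\xi+Bu$. Then $y=Hx+Eu$.

Write $j\prec i$ if $\mathcal H_j\subsetneq\mathcal H_i$, or if $\mathcal H_j=\mathcal H_i$ and $j<i$. This is a strict partial order, and it may disagree with the order of play. We claim that
$$E_{ij}\ne0\quad\Longrightarrow\quad j\in K_i\ \text{ and }\ j\prec i. \tag{A.2}$$
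Indeed, $E_{ij}\ne0$ forces $i\notin S_j$, so $j\ne i$, $j\in K_i$ and $\mathcal H_j\subseteq\mathcal H_i$. If these two spaces are equal, then $H_jB_j=D_{jj}=0$ gives $H_iB_j=0$. In that case $D_{ij}=E_{ij}\neq0$, so $j<i$.

We say that $\gamma$ and $\beta$ *correspond* if
$$\beta^i(H_ix)=\gamma^i\Big(H_ix+\sum_{j\prec i}E_{ij}\beta^j(H_jx)\Big)\quad\text{for all }x\text{ and }i. \tag{A.3}$$
For $j\prec i$, the vector $H_jx$ is a linear function of $H_ix$. Thus, given $\gamma\in\Gamma(A)$, recursion along $\prec$ defines a corresponding $\beta\in\tilde\Gamma(A)$. If $E=0$, then $\beta=\gamma$ satisfies (A.3).

*Step 2: every static policy is reached.* Fix $\beta\in\tilde\Gamma(A)$ and put $y(x)=Hx+Eu_\beta(x)$. We construct $\gamma^i$ by induction along $\prec$. Assume that $u_\beta^j(x)=\gamma^j(y^j(x))$ for all $j\prec i$.

Take the indices $j\in K_i$ with $j\prec i$ in their order of entry into $K_i$, and write (2.2) in the variables $(x,u)$. By (A.2), $y^j$ and $y^i$ involve only actions $u^k$ with $k\prec i$. Comparing coefficients gives $C_k=0$ for all other $k$. It follows successively that $y^j(x)$, and then $u_\beta^j(x)$, is a Borel function of $y^i(x)$.

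By (A.2) again,
$$H_ix=y^i(x)-\sum_jE_{ij}u^j_\beta(x)$$
is a Borel function of $y^i(x)$. Composing this function with $\beta^i$ defines $\gamma^i\in\Gamma^i(A_i)$ satisfying (A.3).

*Step 3: bijectivity.* Let $\gamma$ and $\beta$ correspond. For $\xi=\Theta_\beta(x)$ we have
$$H\xi+Du_\beta(x)=Hx+Eu_\beta(x).$$
So $u_\beta(x)$ solves $u=\gamma(H\xi+Du)$, whose only solution is $u^\gamma(\xi)$. This proves (3.2), and hence (a). It also gives $x=\xi+Bu^\gamma(\xi)$, so $\Theta_\beta$ is injective.

Given any $\xi$, put $u=u^\gamma(\xi)$ and $x=\xi+Bu$. Then $u=\gamma(Hx+Eu)$. By (A.2) this equation has only one solution, which is $u_\beta(x)$. Therefore $\Theta_\beta(x)=\xi$.

*Step 4: preservation of measure.* If $\beta$ takes countably many values, then $\Theta_\beta$ is a bijection that acts as a translation on each piece of a countable Borel partition. It therefore preserves Lebesgue measure.

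For general $\beta$, put $\beta_m=\lfloor m\beta\rfloor/m$, coordinatewise. Steps 2 and 3 apply to each $\beta_m$, so $\Theta_{\beta_m}$ preserves measure. Also $\Theta_{\beta_m}\to\Theta_\beta$ uniformly.

For $h\in C_c(\mathbb R^n)$, all the functions $|h\circ\Theta_{\beta_m}|$ are bounded by $\|h\|_\infty1_K\circ\Theta_{\beta_1}$ for one compact set $K$. This bound is integrable. Dominated convergence gives $\int h\circ\Theta_\beta=\int h$, which proves (b).

*Step 5: part (c).* By (A.2), $H_ix$ is a linear function of $y^i$ and $(u^k)_{k\in K_i}$. For $j\in K_i^\circ$, the measurement
$$y^j=H_jx+\sum_{k\prec j}E_{jk}u^k$$
is a linear function of $H_ix$ and of actions $u^k$ with $k\prec j$. All such $k$ lie in $K_i^\circ$. Induction along $\prec$ gives $j\in K_i$. □

### A.3. Proof of Proposition 3.3

*Step 1: two ways in which (R) can fail.* Put $S_j^\circ=\{j\}\cup\{i:\mathcal H_j\not\subseteq\mathcal H_i\}$. We claim that one of the following holds. They generalize Examples 2 and 3, respectively.

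**(I)** There are $j$, a vector $v\in\mathbb U^j$ and row vectors $\ell_i$, $i\in S_j^\circ$, with $\sum_i\ell_iH_i=0$ and $\sum_i\ell_iD_{ij}v=1/4$.

**(II)** There are $i$, $\eta\in\mathbb R^n$ and a nonzero $v\in\mathbb U$ with $H_i\eta+D_iv=0$, such that every $j$ with $v^j\ne0$ satisfies
$$j<i,\qquad \mathcal H_j\subseteq\mathcal H_i,\qquad d_j:=H_j\eta+D_jv\ne0.$$

Suppose that (I) does not hold. By linear duality there is a matrix $B$ such that $E=D-HB$ satisfies $E_{ij}=0$ for $i\in S_j^\circ$. Since (R) fails, $K_i\ne K_i^\circ$ for some $i$.

Take $(\eta,v)$ from (A.1) and put $x=\eta+Bv$. In the variables $(x,u)$, the measurements indexed by $K_i^\circ$ involve only actions indexed by $K_i^\circ$. We may therefore set $v^k=0$ for $k\notin K_i^\circ$, keep $x$, and redefine $\eta=x-Bv$, without changing those measurements. Now $v$ is supported in $K_i^\circ\setminus K_i$, we have $d_j\neq0$ on this set, and $H_i\eta+D_iv=0$.

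Let $j_0$ be the smallest index in $K_i^\circ\setminus K_i$. Then $D_{j_0}v=0$, so $H_{j_0}\eta\ne0$. Since $\mathcal H_{j_0}\subseteq\mathcal H_i$, we get $H_i\eta\ne0$, and hence $D_iv\ne0$. Finally, set $v^k=0$ for $k\ge i$, keeping $\eta$. This changes no measurement of index at most $i$, and (II) follows.

*Step 2: reduction to rewards.* In each case we construct $F$, $W$ and rewards $r(\cdot,f)\in C_c(\mathbb R^n)$ for $f\in F$. We extend them by
$$r(\xi,u)=\sum_{f\in F}r(\xi,f)\theta(u-f).$$
Here $\theta$ is a continuous bump function, equal to $1$ near $0$, whose translates by $F$ have disjoint supports. The cost is $c=\|r\|_\infty-r$.

The substitution
$$\gamma^i(\cdot)\ \mapsto\ a^i+\gamma^i(\,\cdot-D_ia) \tag{A.4}$$
adds $a$ to the action vector and maps $\Gamma(A)$ onto $\Gamma(a+A)$. Since $r$ is locally constant in $u$ near $F$, it suffices to prove (3.3) for $a=0$.

Below, $\varphi$ is a continuous probability density supported in a small ball around $0$, and $\mathbf e(t)=\exp(2\pi\mathrm it)$.

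*Step 3: case (I), a policy with reward at least $1/2$.* Put $I=S_j^\circ\setminus\{j\}$. This set is nonempty because $D_{jj}=0$. With $q_k=\sum_i\ell_iD_{ik}$, we have
$$\ell_jy^j+\sum_{i\in I}\ell_iy^i=\sum_kq_ku^k. \tag{A.5}$$
For $i\in I$, choose a nonzero $b_i\in\mathbb U^i$ with $q_ib_i\in\mathbb Z$. Let $M=32N$, and set
$$F_i=\{0,b_i,\dots,(M-1)b_i\}\quad(i\in I),\qquad W_j=\{0,v,2v,3v\}.$$
All other factors of $F$ and $W$ are $\{0\}$. For $f\in F$ with $f^i=t_ib_i$, define
$$r(\xi,f)=\frac{\varphi(\xi)}{\rho(\xi)}\operatorname{Re}\Big[\psi(\xi)\prod_{i\in I}\mathbf e(t_i/M)\Big].$$
Here $\psi$ is a continuous function of $H_j\xi$ with $|\psi|=1$, to be chosen in Step 4.

Take the support of $\varphi$ so small that on it $|H_j\xi|$ is less than half the distance between any two distinct points of the finite set $D_jF$. On that support, DM$^j$ can recover $H_j\xi$, and hence $\psi(\xi)$, from $y^j$.

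Let each DM$^i$, $i\in I$, choose $t_i$ so that $|\mathbf e(t_i/M)-\mathbf e(m\ell_iy^i)|\le2\pi/M$. Let DM$^j$ play $\sigma v/m$ with $\sigma\in\{0,1,2,3\}$. Since $m$ is an integer, (A.5) gives
$$\prod_{i\in I}\mathbf e(m\ell_iy^i)=\mathbf e(\sigma/4)\,\mathbf e(-m\ell_jy^j).$$
DM$^j$ can choose $\sigma$ so that $\psi(\xi)$ times the right side has real part at least $1/\sqrt2$. This cancellation of a known phase is the idea of modulo precoding [19]. The expected reward of this policy in $\Gamma(F+W/m)$ is at least
$$1/\sqrt2-2\pi N/M>1/2.$$

*Step 4: case (I), policies in $\Gamma(F)$ earn at most $1/4$.* For $\gamma\in\Gamma(F)$ and $f\in F$,
$$1\{u^\gamma(\xi)=f\}=\prod_{i\in I}1\{\gamma^i(H_i\xi+D_if)=f^i\}.$$
It therefore suffices to choose $\psi$ so that
$$\Big|\int\varphi(\xi)\psi(\xi)\prod_{i\in I}g_i(H_i\xi)\,d\xi\Big|\le\frac1{4|F|}\quad\text{for all Borel }g_i\text{ with }|g_i|\le1. \tag{A.6}$$
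This is a qualitative case of the estimates of Christ, Li, Tao and Thiele [4]. We include the short argument.

Let $s=|I|$. Since $\mathcal H_j\not\subseteq\mathcal H_i$, there are vectors $w_i\in\ker H_i$ with $H_jw_i\ne0$. Choose a row vector $p$ with $pH_jw_i\ne0$ for all $i\in I$, and put
$$\psi(\xi)=\mathbf e\big(\lambda(pH_j\xi)^s\big).$$
In (A.6), replace $\xi$ by $\xi+\sum_i\tau_iw_i$ and average over $\tau\in[0,1]^I$. The factor containing $g_i$ does not depend on $\tau_i$.

Fix $\xi$ and put $G(\tau)=(\varphi\psi)(\xi+\sum_i\tau_iw_i)$. We use the box-norm inequality, which follows from $s$ applications of Cauchy–Schwarz (see [6]). It bounds the $2^s$-th power of the modulus of the $\tau$-integral by
$$\iint\prod_{\alpha\in\{0,1\}^I}\mathcal C^{|\alpha|}G\big((\tau_i^{\alpha_i})_{i\in I}\big)\,d\tau^0d\tau^1,$$
where $\mathcal C$ denotes complex conjugation. This bound does not involve the $g_i$. Its integrand is a bounded function independent of $\lambda$, multiplied by
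$$\mathbf e\Big(\lambda\,s!\prod_{i\in I}(pH_jw_i)(\tau_i^0-\tau_i^1)\Big).$$
The product in the exponent has an absolutely continuous distribution. So the bound tends to zero as $\lambda\to\infty$, by the Riemann–Lebesgue lemma. Only a bounded set of $\xi$ contributes, and dominated convergence gives (A.6) for large $\lambda$. This proves (3.3) in case (I), with $\delta=1/4$.

*Step 5: case (II), policies in $\Gamma(F)$ earn at most $1$.* Let $T=\{j:v^j\ne0\}$ and fix a nonzero $b\in\mathbb U^i$. Put $F_j=W_j=\{0,v^j\}$ for $j\in T$, and $F_i=\{0,b\}$. All other factors are $\{0\}$. Let $f_1$ be $v$ with its $i$-th component replaced by $b$, and define
$$r(\xi,f)=\frac{\varphi(\xi)1\{f=0\}+\varphi(\xi-\eta)1\{f=f_1\}}{\rho(\xi)}.$$
For $\gamma\in\Gamma(F)$, the expected reward is
$$\int\varphi(\xi)\big[1\{u^\gamma(\xi)=0\}+1\{u^\gamma(\xi+\eta)=f_1\}\big]\,d\xi.$$
In both events DM$^i$ observes $H_i\xi$, but it must play $0$ in the first and $b$ in the second. The reward is therefore at most $1$.

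*Step 6: case (II), a better policy.* Take the support of $\varphi$ so small that $|H_j\xi|<|d_j|/4$ on it, and take $m$ so large that $|D_jv|/m<|d_j|/4$, for all $j\in T$. Choose row vectors $p_j$ with $p_jd_j=1/2$, and matrices $L_j$ with $H_j=L_jH_i$. For $j\in T$, define
$$\gamma^j(y)=\begin{cases}v^j,&|y|>|d_j|/2,\\ v^j/m,&|y|\le|d_j|/2\text{ and }\cos(2\pi mp_jy)<0,\\ 0,&\text{otherwise.}\end{cases}$$
Let DM$^i$ play $0$ if $\cos(2\pi mp_jL_jy^i)>0$ for all $j\in T$, and $b$ otherwise. Put
$$\Lambda_m=\{\xi:\cos(2\pi mp_jH_j\xi)>0\text{ for all }j\in T\}.$$
For $\xi\in\operatorname{supp}\varphi$, induction over $j\in T$ gives three facts.

- If $\xi\notin\Lambda_m$, then $u^\gamma(\xi+\eta)=f_1$. Here $y^j=H_j\xi+d_j$ and $y^i=H_i\xi$.
- If $\xi\in\Lambda_m$, then $u^\gamma(\xi)=0$.
- If $\xi=\xi'+\eta/m$ with $\xi'\in\Lambda_m$, then $u^\gamma(\xi)=v/m$. Here $y^j=H_j\xi'+d_j/m$, which reverses the sign of the cosine, while $y^i=H_i\xi'$.

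The last two cases are disjoint, since they give different actions. For large $m$, the action $v/m$ earns the same reward as $0$. The expected reward is thus at least
$$1+\int\varphi(\xi)\,g(m\xi-\eta)\,d\xi,\qquad g(\xi)=\prod_{j\in T}\max\{\cos(2\pi p_jH_j\xi),0\}.$$

The function $g$ is a continuous function of the point $(p_jH_j\xi)_{j\in T}$ of a torus. As $m\to\infty$, the integral converges to the Haar average of that function over the closed subgroup generated by these points. For characters this is the Riemann–Lebesgue lemma, and the general case follows by uniform approximation. The average is positive because $g\ge0$ and $g(0)=1$. This proves (3.3) in case (II). □

### A.4. Proof of Theorem 4.1

*Part (i).* If $D=HB$, then (R) holds, and (3.1) is a reduction with $\beta=\gamma$.

Otherwise there are $j$, $v$ and row vectors $\ell_i$, $i\in\mathcal N$, with $\sum_i\ell_iH_i=0$ and $\sum_i\ell_iD_{ij}v=1/4$. Carry out Steps 2 and 3 of Appendix A.3 with $I=\mathcal N\setminus\{j\}$ and $\psi=1$. Those steps use no other property of $I$.

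They give a policy with reward above $1/2$. Replacing $\sigma$ by $\sigma+2$ modulo 4 gives a policy with reward below $-1/2$. After the shift (A.4), we obtain two policies in $\Gamma(a+F+W/m)$ for every small $a$ and large $m$. They differ only for DM$^j$, and their costs differ by at least $1$.

Suppose that a policy-independent reduction exists for this cost. Singleton constraints show that Lemma 3.4 applies. The images of the two policies also differ only for DM$^j$. Since $F_j=\{0\}$, they round to the same static policy. Hence $2\Delta_m(a)\ge1$ for all small $a$ and large $m$, contradicting Lemma 3.4.

*Part (ii).* A partially nested team satisfies (R) with $B=0$, and then $\tilde c=c$ in (3.1).

Conversely, suppose that a cost-preserving reduction exists. By Theorem 3.1, (R) holds, so $K_i=K_i^\circ$ by Proposition 3.2(c). If the team is not partially nested, there are $j<i$ and vectors $v,w$ with
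$$D_{ij}v\ne0,\qquad H_iw=0,\qquad H_jw\ne0.$$
Fix a nonzero $b\in\mathbb U^i$, and let $\theta:\mathbb U^i\to[0,1]$ be continuous with $\theta(0)=1$ and $\theta(b)=0$. With $\varphi$ as before, take $c=\|r\|_\infty-r$, where
$$r(\xi,u)=\frac{\varphi(\xi)\theta(u^i)+\varphi(\xi-w)(1-\theta(u^i))}{\rho(\xi)}.$$

Let $A_i=\{0,b\}$. If all other actions are fixed at $0$, the best expected reward is $1$, because $H_iw=0$.

Now allow DM$^j$ the actions $\{0,v\}$. It can play $0$ when $\xi$ is near $0$, and $v$ when $\xi$ is near $w$. If the support of $\varphi$ is small, DM$^i$ distinguishes these cases and the reward is $2$.

In a static team with cost $c$, which involves only $u^i$, the optimal cost cannot depend on $A_j$. This is a contradiction. □

### A.5. Proof of Theorem 5.1(iii)

Necessity is part (i). Let (R) hold, and let $A$ be compact, or let $A=\mathbb U$ with $c$ coercive as stated. We may assume that $J_c^*(A)<\infty$. Take a minimizing sequence $(\beta_m)$ for (3.1).

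Let $x_1,\dots,x_n$ be the coordinates given by the adapted basis, so that $z^i$ is equivalent to $(x_k)_{k\in M_i}$ for some set $M_i$. Let $\bar A_i$ be the one-point compactification of $A_i$.

*Step 1: compactness up to common randomness.* We use the sampling argument from the theory of hypergraph limits (see [1]). It rests on the Aldous–Hoover theorem [11, Chapter 7], in the following form. Let $(Y_t)_{t\in\mathbb N^n}$ take values in a Polish space, and let its law be invariant under separate permutations of each index. Then it has the law of
$$\Big(f\big((\zeta_{S,t_S})_{S\subseteq\{1,\dots,n\}}\big)\Big)_{t\in\mathbb N^n}$$
for a Borel function $f$ and independent uniform variables $\zeta_{S,t_S}$.

Let $X_{k,l}$ be independent standard normal variables, and put $X_t=(X_{k,t_k})_{k\le n}$. Along a subsequence, the arrays $(X_t,u_{\beta_m}(X_t))_t$ converge in law to an array $(X_t,U_t)_t$ with $U_t\in\prod_i\bar A_i$. The theorem applies to this limit.

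The entry $U_t^i$ depends only on $t_{M_i}$. Changing all the other indices resamples every $\zeta_S$ with $S\not\subseteq M_i$ and leaves this entry unchanged. Hence, at a fixed $t$, $U^i$ is almost surely a function of $(\zeta_S)_{S\subseteq M_i}$. Likewise, $X_k$ is a function of $(\zeta_\emptyset,\zeta_{\{k\}})$.

By the law of large numbers, $X_k$ is standard normal conditionally on $\zeta_\emptyset$. The pairs $(X_k,\zeta_{\{k\}})$ are conditionally independent given $\zeta_\emptyset$. So $X$ is independent of $\zeta_\emptyset$, and the joint law is unchanged if we generate each $\zeta_{\{k\}}$ from $(\zeta_\emptyset,X_k)$ and a fresh uniform variable.

Let $\omega$ collect $\zeta_\emptyset$, these fresh variables, and the $\zeta_S$ with $|S|\ge2$. Then $\omega$ is independent of $X$. We have obtained jointly Borel maps $\beta^i_\omega$, with values in $\bar A_i$, such that
$$(X,u_{\beta_m}(X))\ \Rightarrow\ (X,u_{\beta_\omega}(X)). \tag{A.7}$$

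*Step 2: passage to the limit.* For a static policy $\beta$, define
$$\pi_\beta(h)=\int h(x,u_\beta(x))\,\rho(x-Bu_\beta(x))\,dx.$$
By Proposition 3.2, $\pi_\beta$ is the law of $(\xi+Bu,u)$ under a corresponding dynamic policy. The sequence $(\pi_{\beta_m})$ is tight, by compactness of $A$ or by coercivity.

Define $\pi_\omega$ by the same formula for $\beta_\omega$, integrating only where all actions are finite. By (A.7),
$$\pi_{\beta_m}(h)\to E[\pi_\omega(h)]\quad\text{for all }h\in C_c(\mathbb R^n\times A).$$
Tightness gives $E[\pi_\omega(1)]=1$.

Replace infinite values of $\beta_\omega^i$ by a fixed element of $A_i$, obtaining $\beta_\omega'\in\tilde\Gamma(A)$. Then $\pi_{\beta_\omega'}$ is a probability measure that dominates $\pi_\omega$. The two are therefore equal almost surely.

Approximating $c(x-Bu,u)$ from below by compactly supported continuous functions gives
$$E[\tilde J(\beta_\omega')]\le\lim_m\tilde J(\beta_m)=J_c^*(A).$$
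Thus $\beta_\omega'$ is optimal for some $\omega$, and Proposition 3.2 turns it into an optimal policy for ($\mathcal P$). Fixing an independent random variable in this way is the familiar step used for irrelevant information [3]. □
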